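# On Square-root and Other Convex Regression Problems: Total Variation Universality of Delocalized Solutions under Smooth Unskewed I.I.D. Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most precise distributional results for regularized regression assume a Gaussian design. Known universality theorems extend them to other designs only for sufficiently regular statistics of the solution. In this paper we prove universality in total variation, which covers all statistics at once. We consider $N$ observations, $n=O(N)$ predictors and Gaussian noise. The design entries are independent and identically distributed, standardized, and have a smooth positive density with controlled derivatives, finite moments of all orders and zero third moment. For any convex loss and any convex penalty, we show that the joint law of the estimator, the residual and the dual variables is close in total variation to its law under a Gaussian design, provided that the Gaussian solution is delocalized with high probability. Neither strong convexity nor separability is required. We verify delocalization for the square-root and squared-loss versions of the Lasso, the sparse group Lasso with bounded groups, and the fused Lasso with a positive $\ell_1$ weight. For these models the distance is at most $N^{-1/2+o(1)}$, uniformly in the signal and the noise level, when the tuning parameter exceeds its natural scale by at most a polylogarithmic factor. The exponent $1/2$ is optimal, and the third moment condition cannot be removed.

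## 1 Introduction

Consider the linear regression model
$$Y=X\beta_0+\sigma\epsilon, \tag{1}$$
where $X\in\mathbb R^{N\times n}$ is random, $\sigma>0$, and $\epsilon\sim\mathcal N(0,I_N)$ is independent of $X$. Many estimators of $\beta_0$ solve a convex problem
$$\min_{\beta\in\mathbb R^n}\ \{\ell(Y-X\beta)+\lambda p(\beta)\}. \tag{2}$$
The loss $\ell=\|\cdot\|^2$ gives the Lasso-type models, and $\ell=\|\cdot\|$ gives the square-root models of Belloni et al. (2011). Chu, Toh and Zhang (2021) showed that a square-root model penalized by a norm plus a seminorm is a distributionally robust optimization (DRO) problem. They also gave a semismooth Newton algorithm for it, and implemented the algorithm for the sparse group Lasso and fused Lasso penalties
$$p(\beta)=w_1\|\beta\|_1+w_2\sum_l\sqrt{|G_l|}\,\|\beta_{G_l}\|, \tag{3}$$
$$p(\beta)=w_1\|\beta\|_1+w_2\sum_{j<n}|\beta_j-\beta_{j+1}|. \tag{4}$$
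Here $w_1,w_2\ge0$, $w_1+w_2=1$, and the groups $G_l$ partition $\{1,\dots,n\}$.

The quantities of interest in these models are often discontinuous functions of the data. Examples are the selected groups, the locations of the jumps, and the event that the solution interpolates the data, which is excluded in the convergence theorem for the Newton method.

When $n$ and $N$ are comparable, the distribution of the estimator is understood mainly for Gaussian designs (Bayati and Montanari, 2012; Thrampoulidis et al., 2015; Bellec, 2020; Celentano et al., 2023). There is a large literature on transferring such results to other designs. It covers optimal values, errors and phase transitions (Korada and Montanari, 2011; Bayati et al., 2015; Oymak and Tropp, 2018; Montanari and Saeed, 2022). It also covers weak approximation of individual coordinates under regularity conditions (El Karoui, 2018; Han, 2025).

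The work closest to ours is that of Han and Shen (2023). They use sup-norm bounds on the error to transfer properties that are detected by a gap in the optimal value. These results allow more general entry distributions than ours, but they concern restricted classes of statistics. To our knowledge, none of them compares the laws of the whole solution in total variation.

Our main contribution is such a comparison. Suppose that $n=O(N)$, that the entries of $X$ are i.i.d. with a smooth density and zero third moment (Assumption A below), and that the solution is delocalized under the Gaussian design. We show that the law of the entire primal-dual solution of (2) is then asymptotically the same under the two designs. The only condition on the solution is checked in the Gaussian model, and we verify it for the penalties (3) and (4) under the restrictions in Theorem 2.

The proof starts from a Kac–Rice formula for the density of the solution. Changing the fourth moment of the entries perturbs the logarithm of this density by several terms of order one. We do not compute their cancellation. Instead we prove that the density is *nearly log-convex* along mixtures of entry laws that share three moments. This follows from a positivity property of the Jacobian determinant of the optimality system. Since every density in the family has mass at most one, near log-convexity forces the densities to be almost equal.

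Several of our tools are borrowed.

- Densities of penalized estimators were derived from their optimality conditions by Zhou (2014). Kac–Rice methods were applied to empirical risk minimization by Maillard et al. (2020) and Asgari et al. (2025).
- Replacement of entries is Lindeberg's method; see Chatterjee (2006) and Tao and Vu (2011).
- Gaussian-divisible ensembles and the reverse heat flow come from random matrix theory (Johansson, 2001; Erdős et al., 2010).
- The link between expected determinants and matchings goes back to Godsil and Gutman (1981).

The rest of the paper is organized as follows. Section 2 states the results. Section 3 derives the density of the solution, and Section 4 proves near log-convexity and the general theorem. Section 5 treats the penalties (3) and (4) and proves sharpness. We conclude in Section 6.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\varphi_k$ for the standard normal density on $\mathbb R^k$, and $G$ for an $N\times n$ matrix of independent standard normal entries. The total variation distance $d_{\rm TV}$ between two random elements is that between their laws. An index $e=(i,j)$ denotes a matrix position, $E_e$ is the corresponding unit matrix, and $\partial_e$ is the derivative in that entry. A *matching* is a set of positions no two of which share a row or a column.

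## 2 Universality in Total Variation

### 2.1 KKT Points and Assumptions

Let $\ell$ and $p$ be deterministic closed proper convex functions, and let $\lambda>0$. Write $h=\beta-\beta_0$, $f(h)=\lambda p(\beta_0+h)$ and $\tau=\tau(h)=(\sigma^2+\|h\|^2)^{1/2}$. A *KKT point* of (2) is a quadruple $(h,v,r,u)$ such that
$$r=\sigma\epsilon-Xh,\qquad v=X^Tu,\qquad u\in\partial\ell(r),\qquad v\in\partial f(h). \tag{5}$$
The set of KKT points is convex, because $(h,u)$ ranges over the saddle points of a convex-concave function and $(v,r)$ is affine in $(h,u)$. Let $\mathcal S(X)$ be the KKT point if there is exactly one, and a symbol $\dagger$ otherwise.

We measure delocalization as follows. A KKT point is *$L$-flat* if $u\ne0$ and
$$\max\Big\{\frac{\sqrt N\|h\|_\infty}{\tau},\ \frac{\|v\|_\infty}{\|u\|},\ \frac{\|r\|_\infty}{\tau},\ \frac{\sqrt N\|u\|_\infty}{\|u\|}\Big\}\le L .$$
The symbol $\dagger$ is not flat.

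**Assumption A.** The entries of $X$ are i.i.d., with mean $0$, variance $1$, third moment $0$ and all moments finite. They have a positive smooth density $\rho$, and there are constants $m,c_1,c_2,\dots\ge0$ such that $|\rho^{(j)}(x)|\le c_j(1+|x|)^{mj}\rho(x)$ for all $j\ge1$ and all $x$.

After standardization, this covers the logistic law, the density proportional to $e^{-x^4}$, and finite Gaussian mixtures with zero skewness. It also covers any bounded variable with zero skewness plus an independent Gaussian of arbitrarily small fixed variance.

### 2.2 Main Results

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. In the model (1), let Assumption A hold, and let $N\ge2$, $L\ge1$ and $n\le LN$. Put $\eta=\mathbb P(\mathcal S(G)\text{ is not }L\text{-flat})$. Then for every $\gamma>0$,*
$$d_{\rm TV}\big(\mathcal S(X),\mathcal S(G)\big)\le C\big(L^{C_0}N^{-1/2+\gamma}+\sqrt\eta\big),$$
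*where $C$ depends only on $\rho$ and $\gamma$. If each entry is the sum of a bounded variable and an independent nondegenerate Gaussian, then $N^\gamma$ can be replaced by $(\log N)^{C_0}$.*

For the two penalties above, flatness can be proved.

**Theorem 2.** *In the model (1), let Assumption A hold, and let $N\ge2$, $n\le\kappa N$ and $\Lambda\ge1$. Let $p$ be either (3) with groups of size at most $g_0$, or (4) with $w_1>0$. Suppose that*

- *$\ell=\|\cdot\|$ and $0<\lambda\le\Lambda$, or*
- *$\ell=\|\cdot\|^2$ and $0<\lambda\le\Lambda\sigma\sqrt N$.*

*Then for every $\gamma>0$, every $\beta_0\in\mathbb R^n$ and every $\sigma>0$,*
$$d_{\rm TV}\big(\mathcal S(X),\mathcal S(G)\big)\le C\Lambda^{C_0}N^{-1/2+\gamma}.$$
*Here $C$ depends only on $\rho,\gamma,\kappa$, and on $g_0$ for (3) or $w_1$ for (4).*

Theorem 2 requires no sparsity and no lower bound on $\lambda$. It therefore includes square-root estimators that interpolate the data. Under its assumptions, the bound applies jointly to all of the following:

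- the selected variables, groups and jumps, and hence the false discovery proportion;
- the event of interpolation;
- the estimation error in any norm, under any centering and scaling;
- for the Lasso, the whole debiased vector $\hat\beta+X^Tr/(N-\|\hat\beta\|_0)$ and the generalized cross validation score, whenever they are defined;
- for the square-root model with $r\neq0$, the matrix $-uv^T$, which is a worst-case displacement of the design in the DRO formulation of Chu, Toh and Zhang (2021).

The next proposition shows the limits of such a statement.

**Proposition 3.** *Let $\ell=\|\cdot\|$, $p=\|\cdot\|_1$, $n=N$, $\sigma=1$, $\beta_0=N^{-1/2}\mathbf 1$ and $\lambda=\log N$. Write $d_N=d_{\rm TV}(\mathcal S(X),\mathcal S(G))$.*

*(a) If Assumption A holds and $\mathrm EX_{11}^4\ne3$, then $\liminf\sqrt N\,d_N>0$.*

*(b) If Assumption A holds except that $\mathrm EX_{11}^3\ne0$, then $\liminf d_N>0$.*

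*(c) If the entries are discrete, then $d_N\to1$.*

## 3 The Density of the KKT Point

### 3.1 A Kac–Rice Formula

We describe a KKT point by its Minty coordinates $y=(y_1,y_2)=(h+v,\ r+u)\in\mathbb R^{n+N}$. Thus
$$h=\mathrm{prox}_f(y_1),\quad v=y_1-h,\quad r=\mathrm{prox}_\ell(y_2),\quad u=y_2-r,$$
and (5) becomes
$$\Phi(y):=(v-X^Tu,\ r+Xh-\sigma\epsilon)=0 .$$
For almost every $y$, the maps $\mathrm{prox}_f$ and $\mathrm{prox}_\ell$ have symmetric Jacobians $U$ and $V$ with spectra in $[0,1]$. The Jacobian determinant of $\Phi$ is then
$$J_y(X)=\det\begin{pmatrix}I-U&-X^T(I-V)\\ XU&V\end{pmatrix}.$$

This determinant has two properties that we need.

First, $J_y\ge0$. By continuity we may assume that the spectra of $U$ and $V$ lie in $(0,1)$. The matrix then factors as
$$\begin{pmatrix}U^{-1}-I&-X^T\\ X&V(I-V)^{-1}\end{pmatrix}\begin{pmatrix}U&0\\0&I-V\end{pmatrix}. \tag{6}$$
Each factor has a positive definite symmetric part, and so has a positive determinant.

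Second, for a fixed vector $z$, the functions $x\mapsto J_y(X+xz^T)$ and $x\mapsto J_y(X+zx^T)$ are polynomials of degree at most two. Indeed, each perturbation adds two rank-one matrices that are linear in $x$.

We call a polynomial on $\mathbb R^{N\times n}$ *admissible* if it is nonnegative and has degree at most two in each row and in each column.

The following form of the Kac–Rice formula is proved in Appendix A.

**Lemma 4.** *Let $\mathcal O\subseteq\mathbb R^d$ be open and let $\chi$ be a standard Gaussian vector. Let $\Phi(y)=b(y)+A(y)\chi\in\mathbb R^d$, where $A$ and $b$ are locally Lipschitz and $A(y)$ has rank $d$. Then $\Phi$ almost surely has countably many zeros in $\mathcal O$. The expected number of zeros in a Borel set is the integral over that set of*
$$(\text{density of }\Phi(y)\text{ at }0)\cdot\mathrm E\big[\,|\det\Phi'(y)|\ \big|\ \Phi(y)=0\big].$$

Fix $t\in(0,1]$. For $y$ with $u\ne0$, define
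$$\hat u=\frac u{\|u\|},\quad\Pi=I-\hat u\hat u^T,\quad\tau_t^2=\sigma^2+t\|h\|^2,\quad\omega=\frac{\sqrt t\,h}{\tau_t},\quad a=\frac v{\|u\|},\quad b=-\frac{\sqrt t\,r}{\tau_t}.$$
For $M\in\mathbb R^{N\times n}$, define
$$\xi=a-M^T\hat u,\qquad\zeta=\Pi(b-M\omega),\qquad q(M)=\frac{\|\xi\|^2+\|\zeta\|^2}{2t}.$$

**Proposition 5.** *Let $X=M+\sqrt t\,G$ with $M$ deterministic. Almost surely, a KKT point with $u\neq0$ is the only KKT point. On $\{u\ne0\}$, the coordinate $y$ of $\mathcal S(X)$ has density $c(y)W(M)$, where*
$$W(M)=e^{-q(M)}Q(M),\qquad Q(M)=\mathrm E\,P(M+\sqrt t\,G).$$
*Here $c(y)>0$ and the admissible polynomial $P$ depend on $y$ and $t$, but not on $M$.*

**Proof.** Write $\Phi=(\Phi_1,\Phi_2)$ and make the linear change of variables
$$\begin{aligned}
\Phi_1/\|u\|&=\xi-\sqrt t\,G^T\hat u,\\
\langle\hat u,\Phi_2\rangle+\langle h,\Phi_1\rangle/\|u\|&=\langle\hat u,r\rangle+\langle a,h\rangle-\sigma\langle\hat u,\epsilon\rangle,\\
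\Pi\Phi_2&=\Pi(r+Mh)+\Pi(\sqrt t\,Gh-\sigma\epsilon).
\end{aligned}$$
These are independent nondegenerate Gaussian vectors in $\mathbb R^n$, $\mathbb R$ and $\hat u^\perp$. Hence Lemma 4 applies on $\{u\ne0\}$, and the density of $\Phi(y)$ at zero is
$$\|u\|^{-n}(2\pi t)^{-n/2}(2\pi\tau_t^2)^{-(N-1)/2}\,\frac1\sigma\varphi_1\Big(\frac{\langle\hat u,r\rangle+\langle a,h\rangle}\sigma\Big)\,e^{-q(M)}. \tag{7}$$
The KKT set is convex and has countably many points with $u\ne0$. If it has one such point, it is therefore a singleton. Expected numbers of zeros in $\{u\ne0\}$ are thus probabilities for $\mathcal S(X)$.

By Gaussian regression, the law of $X$ given $\Phi(y)=0$ is the unconditional law of
$$\hat ua^T+\Pi X(I-\omega\omega^T)+\frac t{\tau_t^2}\,\Pi(\sigma\epsilon-r)h^T. \tag{8}$$
Let $P(X)$ be the expectation over $\epsilon$ of $J_y$ evaluated at (8). Adding $x$ to column $j$ of $X$ adds $(\Pi x)z^T$ to (8) for a fixed $z$, and similarly for rows. The two properties of $J_y$ show that $P$ is admissible. ∎

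### 3.2 Admissible Polynomials and Random Matchings

If $P$ is admissible and not identically zero, then $Q$ is admissible and strictly positive. Part (c) of the next lemma is the source of log-convexity.

**Lemma 6.** *Let $P\not\equiv0$ be admissible and let $Q(M)=\mathrm EP(M+\sqrt t\,G)$. At every $M$ the following hold.*

*(a) There is a random matching $\mathcal A$ such that, for $e\ne e'$,*
$$\partial_e^2Q=\frac{2Q}t\,\mathbb P(e\in\mathcal A),\qquad\partial_e^2\partial_{e'}^2Q=\frac{4Q}{t^2}\,\mathbb P(e,e'\in\mathcal A).$$

*(b) Let $\delta>0$ and $T_e=1+\delta^{-2}\partial_e^2$. For $e\ne e'$ and $j,j'\in\{0,1,2\}$,*
$$|\partial_e^jQ|\le\delta^jT_eQ,\qquad|\partial_e^j\partial_{e'}^{j'}Q|\le\delta^{j+j'}T_eT_{e'}Q.$$

*(c) Let $\mathcal L=c_0+\sum_e(d_e\partial_e+\frac12c_e\partial_e^2)$ have constant real coefficients. Then*
$$\frac{\mathcal L^2Q}Q-\Big(\frac{\mathcal LQ}Q\Big)^2\ge-\frac2t\sum_ed_e^2-\frac{4N}{t^2}\max_ec_e^2.$$

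**Proof.** For a set $A$ of positions, put $P_A=\prod_{e\in A}(\frac12\partial_e^2)P$. A nonnegative quadratic has a nonnegative leading coefficient, so $P_A\ge0$ by induction. Admissibility gives $P_A=0$ unless $A$ is a matching, and a matching has at most $N$ elements. If independent centered Gaussians with variances $s_e$ are added to the entries of a matrix $x$, the expected value of $P$ becomes
$$\prod_e\big(1+\tfrac12s_e\partial_e^2\big)P(x)=\sum_AP_A(x)\prod_{e\in A}s_e. \tag{9}$$
Taking $\mathbb P(\mathcal A=A)=t^{|A|}P_A(M)/Q(M)$ gives (a).

A nonnegative quadratic $R$ in one variable satisfies $(R')^2\le2RR''$. Hence, with $D_e=\delta^{-j}\partial_e^j$, the operators $T_e\pm D_e$ preserve nonnegativity of polynomials that are quadratic in each entry. This gives the first inequality in (b). With $D_{e'}=\delta^{-j'}\partial_{e'}^{j'}$, the second follows from
$$2(T_eT_{e'}\pm D_eD_{e'})=(T_e+D_e)(T_{e'}\pm D_{e'})+(T_e-D_e)(T_{e'}\mp D_{e'}).$$

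For (c), let $\psi(s)=e^{s\mathcal L}Q(M)$. For small $|s|$, this is $e^{c_0s}$ times the expectation of $P$ at a Gaussian matrix with mean $M+sd$ and entry variances $t+sc_e$. Split each variance as $t/2+(t/2+sc_e)$ and apply (9) to the second part. We get
$$\psi(s)=\mathrm{const}\cdot\sum_A\int k_{A,x}(s)P_A(x)\,dx,\qquad k_{A,x}(s)=e^{c_0s-\|x-M-sd\|_F^2/t}\prod_{e\in A}\Big(\frac t2+sc_e\Big).$$
Let $-\varkappa$ be the right side of the inequality in (c). Each $k=k_{A,x}$ satisfies $(\log k)''(0)\ge-\varkappa$, that is, $k''\ge(k')^2/k-\varkappa k$ at zero. Integrating against $P_A\ge0$ and using the Cauchy–Schwarz inequality gives $\psi''\ge(\psi')^2/\psi-\varkappa\psi$ at zero. This is (c). ∎

## 4 Near Log-convexity and Proof of Theorem 1

In this section $K$ is a parameter such that
$$K\ge\max\{C_1,\ L,\ n/N,\ 1/t,\ \log N\},\qquad N\ge K^{C_1}, \tag{10}$$
where $C_1$ is a sufficiently large absolute constant. We write $x\lesssim x'$ if $x\le K^Cx'$ for an absolute constant $C$ that does not depend on $C_1$.

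Fix an $L$-flat point $y$ for which $P\not\equiv0$. Since $\sqrt t/\tau_t\le1/\tau$, we have
$$\|\hat u\|=1,\quad\|\omega\|\le1,\quad\|\hat u\|_\infty,\|\omega\|_\infty\le K/\sqrt N,\quad\|a\|_\infty,\|b\|_\infty\le K. \tag{11}$$
For $e=(i,j)$ and $e'=(k,l)$, the negative gradient and the Hessian of $q$ are
$$g_e=\frac{\hat u_i\xi_j+\zeta_i\omega_j}t,\qquad H_{ee'}=\frac{\hat u_i\hat u_k1_{\{j=l\}}+\Pi_{ik}\omega_j\omega_l}t.$$
By (11),
$$|H_{ee'}|\le\frac{K^3}N\big(1_{\{i=k\}}+1_{\{j=l\}}\big)+\frac{K^5}{N^2}. \tag{12}$$
If all entries of $M$ lie in $[-K,K]$, then $|\xi_j|\le2K\sqrt N$ and $|\zeta_i|\le(1+K)(K+K\sqrt n)$. Consequently
$$\max_e|g_e|\le K^5. \tag{13}$$

### 4.1 A Gradient Bound under the Tilted Law

Let $M$ have independent entries in $[-K,K]$ whose means are at most $N^{-3}$ in absolute value. Write $\langle F\rangle=\mathrm E[FW]/\mathrm EW$ for expectation under the law of $M$ tilted by $W$.

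**Lemma 7.** *Under (10) and (11), there is an absolute constant $C_2$ such that*
$$\big\langle1\{\max_e|g_e|>K^{C_2}/\sqrt N\}\big\rangle\le e^{-K^9}.$$

**Proof.** *Step 1: quadratic weights.* Let $x$ have independent coordinates in $[-K,K]$, put $\bar x=x-\mathrm Ex$, and let $\|z\|\le1$. Every nonnegative polynomial $R$ of degree at most two satisfies
$$\mathrm E[R(x)\langle z,\bar x\rangle^2]\le14K^2\,\mathrm ER(x). \tag{14}$$
To see this, write $R$ as a sum of squares $(c_0+\langle c,\bar x\rangle)^2$. Each square is at most $2c_0^2+2\langle c,\bar x\rangle^2$, and its mean is $c_0^2+\mathrm E\langle c,\bar x\rangle^2$. By independence,
$$\mathrm E[\langle c,\bar x\rangle^2\langle z,\bar x\rangle^2]\le3\,\mathrm E\langle c,\bar x\rangle^2\,\mathrm E\langle z,\bar x\rangle^2+\sum_ic_i^2z_i^2\,\mathrm E\bar x_i^4\le7K^2\,\mathrm E\langle c,\bar x\rangle^2.$$
This proves (14).

*Step 2: a global bound.* Let $\mathrm E_Q$ denote expectation under the law of $M$ tilted by $Q$ alone. The variable $\xi_j$ depends only on column $j$, and $(b-M\omega)_i$ depends only on row $i$. Applying (14) conditionally on the remaining entries gives $\mathrm E_Qq\le CK^4N$ with $C$ absolute. By Jensen's inequality,
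$$\langle1\{q>K^{10}N\}\rangle\le\frac{e^{-K^{10}N}}{\mathrm E_Qe^{-q}}\le e^{CK^4N-K^{10}N}\le e^{-K^{10}}.$$
Outside this event, $\|\xi\|,\|\zeta\|\le2K^5\sqrt N$.

*Step 3: one column.* Let $x$ be column $j$, put $w=\langle\hat u,x\rangle$, and let $\zeta^0$ be the value of $\zeta$ when this column is set to zero. Condition on the other columns and assume that $\|\zeta^0\|\le3K^5\sqrt N$. This condition depends only on the other columns, and it holds outside the event in Step 2. As a function of $x$,
$$q=\mathrm{const}+\psi(w)-\sum_i\frac{2\omega_j\zeta_i^0x_i-\omega_j^2x_i^2}{2t},\qquad\psi(w)=\frac{(a_j-w)^2-\omega_j^2w^2}{2t}.$$
Absorb the last sum into the law of $x$. The resulting law is still a product law on $[-K,K]^N$.

Tilting a law on $[-K,K]$ by $e^\phi$ changes its mean by at most $K\sup|\phi|$, as one sees by differentiating along the tilts $e^{s\phi}$. Here $\sup|\phi|\lesssim|\zeta_i^0|/\sqrt N+1/N$ for coordinate $i$. Hence the mean of $x$ under the new product law has norm $\lesssim1$.

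Let $\mathrm E'$ denote expectation under that law tilted further by $Q$. Then (14) gives $\mathrm E'w^2\lesssim1$. Since $\omega_j^2\le1/4$,
$$\frac{w^2/4-a_j^2}{2t}\le\psi(w)\le\frac{w^2+a_j^2}t.$$
The conditional law of $x$ under $\langle\cdot\rangle$ is $\mathrm E'$ tilted by $e^{-\psi(w)}$. By Jensen's inequality, it gives the event $\{|w|>s\}$ probability at most
$$\exp\Big(\mathrm E'\psi-\inf_{|w|>s}\psi\Big)\le\exp(K^C-s^2/8).$$
Thus $|\xi_j|=|a_j-w|\lesssim1$, except with conditional probability $e^{-K^{10}}$.

*Step 4: one row.* Let $x$ be row $i$, put $w=\langle\omega,x\rangle$, and let $\xi^0,\zeta^0$ be the values of $\xi,\zeta$ when this row is zero. Condition on the other rows and assume that $\|\xi^0\|\le3K^5\sqrt N$. Now
$$q=\mathrm{const}+\frac{(\zeta_i^0-w)^2-\hat u_i^2w^2}{2t}-\sum_j\frac{2\hat u_i\xi_j^0x_j-\hat u_i^2x_j^2}{2t}.$$
Moreover, $\zeta_i^0=b_i-\hat u_i(\langle\hat u,b\rangle-\langle a-\xi^0,\omega\rangle)$, so $|\zeta_i^0|\lesssim1$. The argument of Step 3 gives $|\zeta_i|=|\zeta_i^0-(1-\hat u_i^2)w|\lesssim1$, with the same exceptional probability.

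Since $n+N+1\le3Ke^K$, a union bound and the formula for $g_e$ complete the proof. ∎

### 4.2 Interpolating the Entry Law

Let $\nu_0,\nu_1$ be probability laws on $[-K,K]$ whose means are at most $N^{-3}$ in absolute value. For $\theta\in[0,1]$, put $Z(\theta)=\mathrm EW(M)$, where the entries of $M$ are i.i.d. with law $(1-\theta)\nu_0+\theta\nu_1$.

**Proposition 8.** *Assume (10) and (11), and put $\alpha=K^{C_1}/N$. Suppose that the moments of $\nu_0$ and $\nu_1$ of orders $1,\dots,k$ differ by at most $N^{-3}$.*

*(a) If $k=5$, then $|(\log Z)'|\le\alpha$ on $[0,1]$.*

*(b) If $k=3$, then $(\log Z)''\ge-\alpha$ on $[0,1]$.*

**Proof.** Given $M$, let $\Delta_e$ be the signed measure $\nu_1-\nu_0$ translated by $-M_e$. It is supported in $[-2K,2K]$. Define
$$S_1=\sum_e\int\frac{W(M+xE_e)}{W(M)}\,\Delta_e(dx),\qquad S_2=\sum_{e\ne e'}\iint\frac{W(M+xE_e+x'E_{e'})}{W(M)}\,\Delta_e(dx)\Delta_{e'}(dx').$$
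Differentiating the product measure gives $Z'/Z=\langle S_1\rangle$ and $Z''/Z=\langle S_2\rangle$. Therefore
$$(\log Z)'=\langle S_1\rangle,\qquad(\log Z)''\ge\langle S_2-S_1^2\rangle. \tag{15}$$

Convexity of $q$, the bound (13), and Lemma 6(a,b) with $\delta=1$ show that each ratio of values of $W$ above is at most $e^{5K^6}$. Hence $|S_1|,|S_2|\le e^{K^7}$. The exceptional event of Lemma 7 thus contributes at most $1/N$ to either average in (15).

Fix $M$ outside that event. By Lemma 7 and (12), there is $\delta=K^C/\sqrt N\le1/2$, with $C$ absolute, such that
$$|g_e|\le\frac\delta{2K},\qquad|H_{ee'}|\le\Big(\frac\delta{2K}\Big)^2,\qquad\frac2{t\delta^2}\le N.$$
Put
$$\kappa_{e,j}=\int x^j\exp\big(g_ex-\tfrac12H_{ee}x^2\big)\,\Delta_e(dx).$$
By Cauchy's estimate, the coefficient of $x^l$ in the exponential is at most $5(\delta/2K)^l$ in absolute value. Also, $|\int x^l\,d\Delta_e|$ is at most $(2K)^lN^{-3}$ for $l\le k$, and at most $2(2K)^l$ for all $l$. Since $N^{-3}\le\delta^6$, summation gives
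$$|\kappa_{e,j}|\le30(2K)^j\delta^{k+1-j}\qquad(j\ge0). \tag{16}$$

Treating these numbers as constants, define
$$\mathcal L_e^{(l)}=\kappa_{e,l}+\kappa_{e,l+1}\partial_e+\tfrac12\kappa_{e,l+2}\partial_e^2,\qquad\mathcal L_e=\mathcal L_e^{(0)},\qquad\mathcal L=\sum_e\mathcal L_e.$$
The function $q$ is quadratic and $Q$ is quadratic in each entry. Hence we have the exact identities
$$S_1=\frac{\mathcal LQ}Q,\qquad S_2=\sum_{e\ne e'}\sum_{l\ge0}\frac{(-H_{ee'})^l}{l!}\,\frac{\mathcal L_e^{(l)}\mathcal L_{e'}^{(l)}Q}Q. \tag{17}$$

Let $\mathcal A$ be the matching of Lemma 6 and put $m_e=1/N+1_{\{e\in\mathcal A\}}$. By Lemma 6(a),
$$T_eQ/Q\le N\,\mathrm E_{\mathcal A}m_e,\qquad T_eT_{e'}Q/Q\le N^2\,\mathrm E_{\mathcal A}m_em_{e'}.$$
Because $\mathcal A$ is a matching, every row sum and every column sum of $(m_e)$ is at most $2K$. Together with (12), this yields
$$\sum_eT_eQ/Q\lesssim N^2,\qquad\sum_{e\ne e'}|H_{ee'}|\,T_eT_{e'}Q/Q\lesssim N^2. \tag{18}$$

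If $k=5$, then (16), Lemma 6(b) and (18) give $|S_1|\lesssim\delta^6N^2\lesssim1/N$. This proves (a).

Now let $k=3$. By (16) and Lemma 6(b),
$$|\mathcal L_e^{(l)}\mathcal L_{e'}^{(l)}Q|\lesssim(2K/\delta)^{2l}\delta^8\,T_eT_{e'}Q,$$
uniformly in $l$. Since $|H_{ee'}|(2K/\delta)^2\le1$, the terms with $l\ge1$ in (17) have total size
$$\lesssim\delta^6\sum_{e\ne e'}|H_{ee'}|\,T_eT_{e'}Q/Q\lesssim1/N.$$
The terms with $l=0$ add up to $(\mathcal L^2Q-\sum_e\mathcal L_e^2Q)/Q$. As $\partial_e^3Q=0$, we have $\sum_e|\mathcal L_e^2Q|/Q\lesssim\delta^8N^2\lesssim N^{-2}$.

Finally, (16) gives
$$\sum_e\kappa_{e,1}^2+N\max_e\kappa_{e,2}^2\lesssim N^2\delta^6+N\delta^4\lesssim1/N.$$
Lemma 6(c) now shows that $S_1^2-S_2\lesssim1/N$. By (15), this proves (b). ∎

### 4.3 Proof of Theorem 1

We first treat $X=M+\sqrt t\,G$ with $t\in(0,1)$. Assume (10), and let the entries of $M$ be i.i.d. with a law $\nu_1$ on $[-K,K]$. Put $s^2=1-t$, and suppose that the first three moments of $\nu_1$ are within $N^{-3}/2$ of $0,s^2,0$.

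*A complementary law.* Let $x_1,\dots,x_6$ and $\varpi_1,\dots,\varpi_6>0$ be the nodes and weights of the six-point Gauss quadrature for $\mathcal N(0,s^2)$. Let $l_1,\dots,l_6$ be the Lagrange polynomials of these nodes, and put
$$\nu_0=\sum_{i=1}^6\frac{\varpi_i-\theta\int l_i\,d\nu_1}{1-\theta}\,\mathbf 1_{\{x_i\}},$$
where $\mathbf 1_{\{x\}}$ is the point mass at $x$. This is a probability law for some $\theta\in(0,1/2]$ that depends only on an upper bound for $\int|x/s|^5d\nu_1$.

The mixture $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ has the same first five moments as $\mathcal N(0,s^2)$. The first three moments of $\nu_0$ and $\nu_1$ differ by at most $N^{-3}$.

Let $\nu_*$ be the law of an $\mathcal N(0,s^2)$ variable clipped to $[-K,K]$. By (10), clipping changes the first five moments by at most $N^{-3}$. It changes the law of the whole design by at most $1/N$ in total variation.

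*Comparison of densities.* Let $F_0,F_1,F_\theta,F_*$ be the densities of $y$ on $\{u\ne0\}$ when the entries of $M$ have these four laws. Let $\Omega$ be the set of $L$-flat points. Propositions 5 and 8 give
$$F_*\le e^\alpha F_\theta\le e^{2\alpha}F_0^{1-\theta}F_1^\theta\qquad\text{almost everywhere on }\Omega. \tag{19}$$
At points with $P\equiv0$, all four densities vanish and (19) is trivial.

Put $\alpha'=\eta+1/N+2\alpha$. Since $\int_\Omega F_*\ge1-\eta-1/N$, we obtain $\int_\Omega F_0^{1-\theta}F_1^\theta\ge1-\alpha'$. The arithmetic-geometric mean inequality, applied to $F_0$ and $\sqrt{F_0F_1}$ with weights $1-2\theta$ and $2\theta$, gives
$$\theta\big(\sqrt{F_0}-\sqrt{F_1}\big)^2\le(1-\theta)F_0+\theta F_1-F_0^{1-\theta}F_1^\theta.$$
Both $F_0$ and $F_1$ have mass at most one. Integrating and using the Cauchy–Schwarz inequality, we get
$$\int_\Omega|F_0-F_1|\le2\sqrt{\alpha'/\theta}.$$
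By (19), $e^{-2\alpha}F_*\le F_1+|F_0-F_1|$ on $\Omega$. Hence every event $E$ satisfies
$$\mathbb P(\mathcal S(G)\in E)\le\mathbb P(\mathcal S(X)\in E)+\alpha'+2\sqrt{\alpha'/\theta}.$$
It follows that, with $C$ absolute,
$$d_{\rm TV}(\mathcal S(X),\mathcal S(G))\le C\theta^{-1/2}\big(K^{C_1/2}N^{-1/2}+\sqrt\eta\big). \tag{20}$$
If $N<K^{C_1}$, then (20) holds trivially.

*Choice of $K$.* Set $C_0=C_1/2$. If the entries are a bounded variable plus an independent Gaussian, we can take $K\le CL\log N$. This gives the last assertion of the theorem.

Under Assumption A alone, put $t=N^{-\gamma/C_0}$. We may assume that $N$ is large and that $L\le N$, since otherwise the claim is trivial. Appendix B provides a law $\nu_1$ on $[-1/t,1/t]$ with the required first three moments and a bounded fifth absolute moment, such that $\nu_1*\mathcal N(0,t)$ is within $O(N^{-10})$ of $\rho$ in total variation. Replacing all $nN\le N^3$ entries costs $O(N^{-7})$. Now (20) with $K\le CLN^{\gamma/C_0}$ completes the proof. ∎

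## 5 The Sparse Group Lasso and Fused Lasso Models

### 5.1 A Gaussian Estimate

We need a sup-norm bound on $h$ under the Gaussian design. It follows from the next proposition, which holds for every closed proper convex $p$. The change of variables in its proof is the optimality system of Gordon's auxiliary problem (Thrampoulidis et al., 2015).

**Proposition 9.** *Let $X=G$, and let $\ell=\|\cdot\|$ or $\ell=\|\cdot\|^2$. There is an absolute constant $C$ such that, for every Borel set $E\subseteq\mathbb R^n$,*
$$\mathbb P\Big(\mathcal S(G)\ne\dagger,\ u\ne0,\ \frac v{\|u\|}+\frac{\sqrt N\,h}\tau\in E\Big)\le C\sqrt N\int_E\varphi_n.$$

**Proof.** We use (7) and (8) with $M=0$ and $t=1$. Write $y_2=\varrho\hat u$, $r=R\hat u$ and $u=\mu\hat u$. Then $R+\mu=\varrho$, where $R=(\varrho-1)^+$ or $R=\varrho/3$, respectively. With $R'=dR/d\varrho$, we have $V=R'\hat u\hat u^T+(R/\varrho)\Pi$.

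Put $\Gamma=I-hh^T/\tau^2$. By (8), given $\Phi(y)=0$ we have $X=\hat ua^T+\tilde X$, where $\tilde X$ has $N-1$ independent $\mathcal N(0,\Gamma)$ rows in an orthonormal basis of $\hat u^\perp$. Define
$$D(s)=\det\begin{pmatrix}I-U+s\Gamma U&-(1-R')a\\ a^TU&R'\end{pmatrix}=\sum_jD_js^j.$$

The coefficients $D_j$ are nonnegative. Indeed, after a perturbation and a factorization as in (6), $D(s)$ is a positive multiple of $\det(I+sA)$ for a matrix $A$ with positive semidefinite symmetric part. All principal minors of such a matrix are nonnegative.

By the Cauchy–Binet formula, a minor of order $j\le N-1$ of $\tilde X^T\tilde X$ has expectation $(N-1)!/(N-1-j)!$ times the corresponding minor of $\Gamma$. Larger minors vanish. Taking the Schur complement of the block $(R/\varrho)I_{N-1}$ in $J_y$, we find
$$\mathrm E[J_y\mid\Phi(y)=0]=\frac{(N-1)!}{\varrho^{N-1}}\sum_{j\le N-1}\frac{D_j\mu^jR^{N-1-j}}{(N-1-j)!}.$$
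This is a polynomial identity in the entry of that block, so it also holds when $R=0$. Put $x=\sqrt N/\tau$. Since $R^l/l!\le x^{-l}e^{xR}$, the sum is at most $x^{-(N-1)}e^{xR}D(\mu x)$.

Now define the locally Lipschitz map
$$\Psi(y_1,\varrho)=(z,z_0)=\Big(a+xh,\ \frac{R+\langle a,h\rangle}\sigma-\sigma x\Big),\qquad\varrho>0.$$
Expanding the squares shows that
$$\varphi_n(a)\,\varphi_1\Big(\frac{R+\langle a,h\rangle}\sigma\Big)e^{xR}=e^{N/2}\varphi_{n+1}(z,z_0).$$
We also have $\sigma z_0=R+\langle h,z\rangle-\sqrt N\tau$, and
$$\mu\,dz=(I-U+\mu x\Gamma U)\,dy_1-(1-R')a\,d\varrho,\qquad\sigma\,dz_0-h^Tdz=a^TU\,dy_1+R'\,d\varrho.$$
Thus $\det\Psi'=\sigma^{-1}\mu^{-n}D(\mu x)$. After integrating out $\hat u$, the density of $(y_1,\varrho)$ is at most $c_N\,\varphi_{n+1}(\Psi)\det\Psi'$, where Stirling's formula gives
$$c_N=|\mathbb S^{N-1}|\,(N-1)!\,(2\pi N)^{-(N-1)/2}e^{N/2}=O(\sqrt N).$$

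It remains to count preimages under $\Psi$. Let $\ell_0(R)=R^+$ or $(R^+)^2$, respectively. A preimage of $(z,z_0)$ gives a saddle point $(h,\mu)$, with $\mu>0$, of the convex-concave function
$$f(h)+\mu\big(\sqrt N\tau(h)-\langle z,h\rangle+\sigma z_0\big)-\ell_0^*(\mu),\qquad\mu\ge0.$$
Conversely, each such saddle point gives a preimage. Saddle points form a product of convex sets, and $\tau$ is strictly convex. Hence the preimage is empty, a point or a line segment. By the area formula it is countable for almost every $(z,z_0)$, so it then has at most one point. A second application of the area formula proves the claim. ∎

### 5.2 Proof of Theorem 2

We work under the Gaussian design. Constants $c,C>0$ may depend on $\kappa$ and on $g_0$ or $w_1$.

A KKT point exists because $p$ is a norm and $\ell$ is finite and nonnegative. If $u=0$, then $r=0$ and $v=0$, so $\hat\beta=0$ and $Y=0$. This has probability zero. By Proposition 5, the KKT point is almost surely unique and has $u\ne0$.

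Let $s(\beta)$ be the number of nonzero groups in case (3), and the number of nonzero maximal constant blocks in case (4). Every $v\in\lambda\partial p(\beta)$ satisfies
$$\|v\|_\infty\le C\lambda,\qquad\|v\|^2\ge c\lambda^2s(\beta). \tag{21}$$
The first bound holds because $p\le C\|\cdot\|_1$. For (3), each nonzero group has $\langle v_{G_l},\beta_{G_l}\rangle\ge\lambda\|\beta_{G_l}\|$, which gives the second.

For (4), let $I$ be a maximal block with value $z\ne0$. Differentiating $p$ along the indicator of $I$ gives
$$\mathrm{sign}(z)\sum_{j\in I}v_j=\lambda w_1|I|+\lambda w_2\sum_{z'}\mathrm{sign}(z)\,\mathrm{sign}(z-z'),$$
where $z'$ runs over the values of the adjacent blocks. If the last sum is nonnegative, then $\|v_I\|\ge\lambda w_1$. If it is negative, every adjacent block has the same sign as $I$ and a larger modulus, so the sum is nonnegative for those blocks. At least a third of the nonzero blocks are therefore of the first kind, and (21) follows.

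Put $s_0=c_0N/\log N$, with $c_0$ small. With probability at least $1-C/N$, the following four statements hold.

1. $\|[G,\epsilon]\|\le C\sqrt N$. In particular, $\|r\|\le C\sqrt N\tau$.
2. $\sqrt N\|\hat u\|_\infty\le C\sqrt{\log N}$, since $\hat u$ is uniform on the sphere by rotation invariance.
3. $\|a+\sqrt Nh/\tau\|_\infty\le C\sqrt{\log N}$, by Proposition 9.
4. $\|Y-G\beta\|\ge\sigma\sqrt N/2$ for every $\beta$ with $s(\beta)\le s_0$.

For the fourth statement, such $\beta$ lie in at most $(n+1)^{2s_0}$ subspaces of dimension at most $N/4$. Given $G$, the distance from $Y$ to the image of one of them is below $\sigma\sqrt N/2$ with probability at most $e^{-cN}$, by the lower tail of the chi-squared distribution. A union bound then applies.

Suppose that all four statements hold. If $s(\hat\beta)>s_0$, then (21) and $\|v\|\le C\sqrt N\|u\|$ give $\|a\|_\infty\le C\sqrt{\log N}$. If $s(\hat\beta)\le s_0$, then $\|u\|=1$ for the square-root loss and $\|u\|=2\|r\|\ge\sigma\sqrt N$ for the squared loss. In that case $\|a\|_\infty\le C\Lambda$.

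Statement 3 now bounds $\sqrt N\|h\|_\infty/\tau$. Since $r=\|r\|\hat u$, statements 1 and 2 bound $\|r\|_\infty/\tau$. The KKT point is thus $L$-flat with $L=C(\Lambda+\sqrt{\log N})\ge\kappa$. Theorem 1, applied with $\gamma/2$ and $\eta\le C/N$, gives the result. ∎

### 5.3 Proof of Proposition 3

Under the Gaussian design and given $Y$, each coordinate of $G^TY/\|Y\|$ is normal with mean $\|Y\|/(2\sqrt N)$ and variance at most one. Hence $\hat\beta=0$ and $r=Y$ with probability $1-O(1/N)$. Under $X$, the same event has probability at least $1-d_N-O(1/N)$.

(a) Let $k_4=\mathrm EX_{11}^4-3$, $\psi(x)=\cos x-e^{-1}$ and $m_X=\mathrm E\exp(i\psi(Y_1)/\sqrt N)$. Define $m_G$ likewise. Expanding the characteristic function of $Y_1$ gives
$$\mathrm E\psi(Y_1)=\frac{k_4}{24eN}+o(1/N),$$
while this mean is zero under $G$. The function $e^{i\psi/\sqrt N}-1-i\psi/\sqrt N$ has fourth derivative $O(1/N)$. By Lindeberg replacement, its means under the two designs differ by $O(N^{-2})$. Thus
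$$m_X-m_G=\frac{ik_4}{24e}N^{-3/2}+o(N^{-3/2}).$$
Since $m_G^N$ converges to a positive limit, $|m_X^N-m_G^N|\ge c/\sqrt N$ for large $N$. Testing with $\exp(i\sum_j\psi(r_j)/\sqrt N)$ shows that this difference is at most $4d_N+O(1/N)$.

(b) Let $k_3=\mathrm EX_{11}^3$. By the central limit theorem, $N^{-1/2}\sum_jY_j^3$ converges in law to $\mathcal N(k_3,120)$. The event $\{\hat\beta=0,\ k_3\sum_jr_j^3\le0\}$ has probability tending to $1/2$ under $G$. Its probability under $X$ has upper limit strictly below $1/2$.

(c) Consider the event that the solution is $\dagger$, or that $v=A^Tu$ for one of the countably many possible values $A$ of $X$. It has probability one under $X$. Under $G$, the vector $G^TY/\|Y\|$ has a density given $Y$, so the event has probability $O(1/N)$. ∎

## 6 Conclusion

We have shown that Gaussian universality of convex regression holds in total variation when the noise is Gaussian, $n=O(N)$, the design satisfies Assumption A, and the Gaussian solution is flat with high probability. For the Lasso, sparse group Lasso and fused Lasso models of Theorem 2, flatness holds automatically and the rate has the optimal exponent.

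Our results concern one deterministic value of $\lambda$ and the full KKT point. The obstructions in Proposition 3 use the residual or the dual variables. They leave open whether the estimator alone is universal in total variation for skewed or discrete designs.

## Appendix A. Proof of Lemma 4

By a countable partition, we may work in a compact ball on which a fixed $d\times d$ submatrix $A_1(y)$ of $A=(A_1,A_2)$ is invertible. Split $\chi=(\chi_1,\chi_2)$ accordingly. The equation $\Phi(y)=0$ reads $\chi_1=\Theta(y)$, where $\Theta=-A_1^{-1}(b+A_2\chi_2)$ is Lipschitz in $y$.

Given $\chi_2$, the area formula shows that the expected number of zeros in a Borel set $E$ is
$$\int_E\varphi_d(\Theta(y))\,|\det\Theta'(y)|\,dy.$$
Wherever $A$ and $b$ are differentiable, $\Theta'=-A_1^{-1}\Phi'$, with $\Phi'$ evaluated at $\chi_1=\Theta(y)$. The factor $\varphi_d(\Theta)/|\det A_1|$ is the conditional density of $\Phi(y)$ at zero given $\chi_2$. Averaging over $\chi_2$ gives the stated formula. The integral is finite on compact sets, so the zeros are almost surely countable. ∎

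## Appendix B. The Reverse Heat Flow

We follow the idea of Erdős et al. (2010). Let $\rho$ satisfy Assumption A and let $t=N^{-\gamma'}$ with $\gamma'>0$ fixed. Choose an integer $k\ge2$ with $k\gamma'\ge10$, and put
$$\rho_s=\sum_{j<k}\frac{(-s/2)^j}{j!}\rho^{(2j)}.$$
Let $\phi_s$ be the $\mathcal N(0,s)$ density. The heat equation gives
$$\frac d{ds}(\phi_s*\rho_s)=\frac{(-s/2)^{k-1}}{2(k-1)!}\,\phi_s*\rho^{(2k)}.$$
Hence $\|\phi_t*\rho_t-\rho\|_{L^1}=O(t^k)=O(N^{-10})$. Integration by parts shows that $\rho_t$ has mass one and first three moments $0,1-t,0$.

Put $B=t^{-1/(2m+2)}\le1/t$. Since $t(1+B)^{2m}\to0$, we have $\rho/2\le\rho_t\le2\rho$ on $[-B,B]$ for large $N$. Since all moments of $\rho$ are finite,
$$\int_{|x|>B}(1+|x|^3)\,|\rho_t(x)|\,dx=O(N^{-10}).$$
The normalized restriction of $\rho_t$ to $[-B,B]$ is therefore a probability law $\nu_1$ with all the properties used in Section 4.3. ∎
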